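# The Exact Block Size for Block Coordinate Descent on Nonsmooth Problems under Orthogonality Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan's OBCD method minimizes a nonsmooth composite function over $n\times r$ orthonormal matrices by updating $k$ rows at a time. Its analysis asserts that, for every $k\ge2$, block-$k$ stationary points are critical and an $\epsilon$-critical point is found in $O((n/k)^2\epsilon^{-2})$ iterations. We show that both assertions fail for small blocks, and we replace them by sharp results. Let $d=r(r+1)/2$. Block-$k$ stationarity implies criticality for every Lipschitz separable regularizer if and only if $k\ge\min\{n,d+1\}$. Even the $\ell_1$ norm requires $r^2/2-O(r)$ rows. For every $k>d$, a greedy working set gives approximate criticality in $O(\frac{n}{k-d}\epsilon^{-2})$ iterations. For $k\ge 2d$, this improves the asserted bound by a factor of order $n/k$ and is optimal among $k$-row methods with the same sufficient decrease. With uniformly random blocks of fixed size, the exact dependence on $n$ is $\Theta(n^{d+1})$. For convex regularizers we also obtain last-iterate rates under the Kurdyka–Łojasiewicz (KL) inequality. The main tool is a fixed-point argument that turns a descent direction into an exactly feasible update of only $d+1$ rows.

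## 1 Introduction

This paper studies the problem
$$\min_{X\in\mathcal M}\ F(X)\triangleq f(X)+h(X),\qquad \mathcal M\triangleq\mathrm{St}(n,r)=\{X\in\mathbb R^{n\times r}:X^\top X=I_r\},\tag{1}$$
where $n\ge\max\{r,2\}$. We make three assumptions.

- **(Asm-i)** $\nabla f$ is $L$-Lipschitz on the convex hull of $\mathcal M$.
- **(Asm-ii)** $h(X)=\sum_{i,j}h_{ij}(X_{ij})$, where $h_{ij}:\mathbb R\to\mathbb R$ is $\lambda_{ij}$-Lipschitz. Convexity is assumed only where stated.
- **(Asm-iii)** As in Yuan (2023), the subproblem on $k$ rows can be solved globally. Theorem 4.2(d) removes this assumption when $k>r(r+1)$.

(Asm-ii) covers the $\ell_1$ and capped-$\ell_1$ penalties. Like the criticality bound of Yuan (2023, Theorem 4.6), it excludes the $\ell_0$ norm and indicator functions.

### 1.1 Motivating Application

▶ **$L_1$-Regularized Sparse PCA.** Consider $F(X)=-\langle X,3\bar X\bar X^\top X\rangle+\|X\|_1$ on $\mathrm{St}(3,2)$, where
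$$\bar X=\begin{pmatrix}1/3&0\\2/3&1/\sqrt2\\2/3&-1/\sqrt2\end{pmatrix}.\tag{2}$$
The point $\bar X$ is not critical, yet OBCD with $k=2$ never leaves it (Appendix C.1). The row pair $\{1,2\}$ is stationary with subgradient $-\sqrt2/3$ at the zero entry, whereas the pair $\{1,3\}$ needs $+\sqrt2/3$.

This contradicts Theorems 3.8(a) and 4.6 of Yuan (2023), whose proofs use a single subgradient for all blocks. The bound for block stationarity in Theorem 4.2 of that paper is unaffected. We therefore ask how many rows are needed to reach a critical point, and how fast it can be reached.

### 1.2 Related Work

▶ **Full-Update Methods.** For convex $h$, ManPG (Chen et al., 2020) needs $O(\epsilon^{-2})$ outer iterations. Recent infeasible methods attain the same order (Xie & Li, 2026; Cui et al., 2026). So does the ADMM of Si et al. (2026), under a condition that excludes the entrywise $\ell_1$ norm for $r\ge2$. These methods update all rows in each iteration.

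▶ **Block Methods under Orthogonality Constraints.** Smooth objectives are treated by Shalit & Chechik (2014), Gutman & Ho-Nguyen (2023) and Han et al. (2024). For nonsmooth objectives, the closest work is Yuan (2023), from which we take the row update and the notion of block-$k$ stationarity. The column-block subgradient method of Cheung et al. (2024) handles general weakly convex objectives, with dependence $\epsilon^{-4}$ on the accuracy.

▶ **Block Methods under Linear Constraints.** With $d$ linear equations, blocks of size $d+1$ suffice (Tseng & Yun, 2009; Necoara & Patrascu, 2014). This rests on elementary vectors (Rockafellar, 1969). List & Simon (2007) select such blocks by linear programming. We borrow both ideas, along with the vertex count behind the Shapley–Folkman lemma (Starr, 1969).

▶ **Summary.** The linear theory gives sparse tangent directions. It does not give sparse feasible steps of controlled length, because the selected rows may be arbitrarily ill-conditioned. We overcome this without enlarging the block. To our knowledge, the result is the first valid $O(\epsilon^{-2})$ criticality bound for a feasible block method on Problem (1).

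### 1.3 Contributions and Notations

Our contributions are as follows.

1. We determine the exact block size at which block stationarity implies criticality (Theorem 3.2).
2. We prove complexity bounds for every $k>r(r+1)/2$, together with lower bounds (Theorems 4.2 and 4.4).
3. We prove convergence of the whole sequence to a critical point under the KL inequality (Theorem 4.6).

We write $d=r(r+1)/2$ for the dimension of the space $\mathbb S$ of symmetric $r\times r$ matrices. The norm $\|\cdot\|$ is the Frobenius norm, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The $i$-th row of $X$, viewed as a column vector, is $X_i$. The submatrix with rows in $B$ is $X_B$. The symbol $\partial$ denotes the limiting subdifferential. We fix $C>0$ with
$$C\ge\max_{\mathcal M}\|\nabla f\|+\Big(\sum\nolimits_{i,j}\lambda_{ij}^2\Big)^{1/2}.$$

At $X\in\mathcal M$, define
$$\mathcal A_i(v)=X_iv^\top+vX_i^\top,\qquad \mathcal A(E)=\sum\nolimits_i\mathcal A_i(E_i)=X^\top E+E^\top X.$$
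The tangent space is $\ker\mathcal A$, with orthogonal projector $\Pi_X(E)=E-\frac12X\mathcal A(E)$. Moreover,
$$X+E\in\mathcal M\iff\mathcal A(E)=-E^\top E.\tag{3}$$
Finally, let $\ell_X(E)=\langle\nabla f(X),E\rangle+h(X+E)-h(X)$.

## 2 The Proposed Algorithm

▶ **The Row Update.** For $|B|=k$ and $V\in\mathrm{St}(k,k)$, let $\mathcal X_B(V)$ be $X$ with $X_B$ replaced by $VX_B$. Two $k\times r$ matrices with the same Gram matrix differ by a left orthogonal factor. Hence these updates are exactly the feasible points that agree with $X$ outside $B$. OBCD minimizes a surrogate
$$\mathcal K(V;X,B)=F(X)+\ell_X(\mathcal X_B(V)-X)+\tfrac12\|V-I_k\|_Q^2,\tag{4}$$
where the quadratic form $\|\cdot\|_Q^2$ is chosen so that $\mathcal K(V;X,B)\ge F(\mathcal X_B(V))$.

Section 3 allows any such form, including Yuan's. Our algorithm measures the proximal term in $X$ rather than in $V$. Fix $\alpha>0$ and set
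$$\rho=L+\alpha,\qquad\beta=12C+4\rho,\qquad\|V-I_k\|_Q^2=\rho\|\mathcal X_B(V)-X\|^2.$$
The *gain* of a block $B$ is
$$g(X,B)=-\min\{\ell_X(E)+\tfrac\rho2\|E\|^2:\ X+E\in\mathcal M,\ E_i=0\text{ for }i\notin B\}.$$
It is nonnegative and increases with $B$. It is continuous in $X$, being a maximum over the compact set $\mathrm{St}(k,k)$.

▶ **Descent Certificates.** A point $X\in\mathcal M$ is *$\epsilon$-critical* if $\mathrm{dist}(0,\Pi_X\partial F(X))\le\epsilon$, and *critical* if this holds with $\epsilon=0$. Up to a constant factor, Yuan's tolerance is our $\epsilon^2$. We call $X$ an *$\epsilon$-KKT point* if some $Y$ satisfies
$$\|Y-X\|_\infty\le\epsilon/\beta,\qquad\mathrm{dist}\big(0,\Pi_X(\nabla f(X)+\partial h(Y))\big)\le\epsilon.$$

**Definition 2.1.** A *certificate of value $\Delta$* at $X\in\mathcal M$ consists of a radius $\delta\in(0,\frac14]$, a tangent vector $D$ and a function $\varphi(E)=\sum_i\varphi_i(E_i)$ such that:

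- each $\varphi_i$ is convex and $c_i$-Lipschitz, with $\varphi_i(0)=0$ and $\sum_ic_i^2\le C^2$;
- $\ell_X(E)\le\varphi(E)$ whenever $\|E\|\le\delta$;
- $\|D\|\le\delta$, $\varphi(D)\le-\Delta$ and $\Delta\ge\beta\delta^2$.

We give two constructions. The first is in the spirit of Goldstein (1977). For $\delta>0$, put
$$p_{ij}=\sup_{0<t\le\delta}\frac{h_{ij}(X_{ij}+t)-h_{ij}(X_{ij})}{t},\qquad q_{ij}=\inf_{0<t\le\delta}\frac{h_{ij}(X_{ij})-h_{ij}(X_{ij}-t)}{t}.$$
Let $\mathcal G_\delta$ be the box $\nabla f(X)+\prod_{i,j}[\min\{p_{ij},q_{ij}\},p_{ij}]$. Let $R_\delta(X)$ be the element of least norm in $\Pi_X\mathcal G_\delta$.

The second construction is a proximal step. For convex $h$, let $\hat X$ solve the convex program
$$\min\{\langle\nabla f(X)-4\beta X,Y\rangle+h(Y):\ Y^\top Y\preceq I_r\}.\tag{5}$$

**Lemma 2.2.** (Proof in Appendix B) Let $X\in\mathcal M$.

**(a)** Let $0<\epsilon\le C$. If $\|R_{\epsilon/\beta}(X)\|\le\epsilon$, then $X$ is an $\epsilon$-KKT point. Otherwise $R_{\epsilon/\beta}(X)$ yields a certificate of value $\epsilon^2/\beta$.

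**(b)** Let $h$ be convex, $\delta=\|\hat X-X\|$ and $\Gamma=-\ell_X(\hat X-X)$. Then $\hat X$ lies in $\mathcal M$ and is $5\beta\delta$-critical, and $\Gamma\ge2\beta\delta^2$. If $\delta>0$, then $\hat X$ yields a certificate of value $\Gamma/2$.

▶ **Working Set Selection.** Let $d<k\le n$. Fix an integer $1\le s\le k-d$ and put $\theta=s/(4n)$. Given a certificate, let $w$ be an optimal vertex of the linear program
$$\begin{aligned}\min_{w\in[0,1]^n}\ &\sum_iw_i\varphi_i(D_i)\\ \text{s.t. }\ &\sum_iw_i\mathcal A_i(D_i)=0,\qquad\sum_iw_iX_iX_i^\top=\theta I_r,\qquad\sum_iw_i\Big(\frac1n+\frac{\|D_i\|^2}{\delta^2}+\frac{c_i^2}{C^2}\Big)\le3\theta.\end{aligned}\tag{6}$$
The constant vector $w_i=\theta$ is feasible. We call $P=\mathrm{supp}(w)$ the *pool*, and consider three strategies.

- *Greedy.* If $|P|\le k$, take any $k$-set containing $P$. Otherwise take the $k$-subset of $P$ with the largest gain. If Lemma 2.2 gives no certificate, take any block.
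- *Random.* Draw a $k$-set uniformly and independently of the past.
- *Mixed.* Take whichever of the greedy and random blocks has the larger gain.

> **Algorithm 1.** Given $X^0\in\mathcal M$, repeat for $t=0,1,\dots$
>
> (S1) Choose $B^t$ by the selected strategy.
>
> (S2) Compute a global minimizer $V^t$ of $\mathcal K(\cdot\,;X^t,B^t)$ over $\mathrm{St}(k,k)$.
>
> (S3) Obtain $X^{t+1}$ by replacing $X^t_{B^t}$ with $V^tX^t_{B^t}$.

## 3 Optimality Analysis

**Definition 3.1** (Yuan, 2023). A point $X\in\mathcal M$ is a *block-$k$ stationary point*, or $\mathrm{BS}_k$-point, if $I_k$ minimizes $\mathcal K(\cdot\,;X,B)$ over $\mathrm{St}(k,k)$ for every $B$ of size $k$.

**Theorem 3.2 (Exact Block Size).** (Proof in Appendices C.2–C.4) Let $m=\min\{n,d+1\}$. The following hold for every majorizing surrogate (4).

**(a)** If $m\le k\le n$, every $\mathrm{BS}_k$-point is critical.

**(b)** Let $n\ge r\ge2$. There are a linear $f$, a convex piecewise linear $h$ with all $h_{ij}$ equal, and a non-critical $\bar X\in\mathcal M$ with the following property. Every other feasible point that shares one of the first $m$ rows of $\bar X$ has a strictly larger objective. In particular, $\bar X$ is a $\mathrm{BS}_k$-point for every $k<m$.

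**(c)** Let $h=\|\cdot\|_1$, $r\ge4$ and $n\ge r^2$. For some linear $f$, there is a non-critical point that is a $\mathrm{BS}_k$-point for every $k\le\lfloor(r-2)^2/2\rfloor$.

**Remark 3.3.** For $n\ge3$, two rows suffice in general exactly when $r=1$. The obstruction in (b) applies to every feasible descent method that changes fewer than $m$ rows per step.

## 4 Convergence Analysis

Throughout this section, $d<k\le n$ and
$$F_0=F(X^0)-\min_{\mathcal M}F,\qquad\gamma=\binom n{d+1}\Big/\binom k{d+1}.$$

### 4.1 Iteration Complexity

The next lemma is the core of the paper. Its constants do not depend on the conditioning of any submatrix of $X$.

**Lemma 4.1 (Sparse Feasible Descent).** (Proof in Appendix D.1) Suppose $X$ has a certificate of value $\Delta$.

**(a)** The pool has at most $s+2d$ rows. Let $E(S)=\mathrm{Diag}(w)(D-XS)$. The map $S\mapsto E(S)^\top E(S)/(2\theta)$ is a $\frac12$-contraction of $\{S\in\mathbb S:\|S\|\le2\delta^2\}$. At its fixed point, $E=E(S)$ satisfies
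$$X+E\in\mathcal M,\qquad\ell_X(E)+\tfrac\rho2\|E\|^2\le-\frac{s\Delta}{8n}.$$

**(b)** Some $B\subseteq P$ with $|B|\le s+d$ has $g(X,B)\ge s\Delta/(8n)$.

**(c)** A uniformly random $k$-set $B$ has $\mathbb E\,g(X,B)\ge\Delta/(8k\gamma)$.

Fix $0<\epsilon\le C$. Let $T$ be the first $t$ with $\|R_{\epsilon/\beta}(X^t)\|\le\epsilon$, so that $X^T$ is an $\epsilon$-KKT point. For convex $h$, let $T'$ be the first $t$ with $\|\hat X^t-X^t\|\le\epsilon/(5\beta)$, so that $\hat X^{T'}$ is feasible and $\epsilon$-critical. In bounds on $T$, the greedy strategy uses Lemma 2.2(a). In bounds on $T'$, it uses Lemma 2.2(b).

**Theorem 4.2.** (Proof in Appendix D.2) Algorithm 1 has the following properties.

**(a)** $F(X^t)-F(X^{t+1})\ge g(X^t,B^t)+\frac\alpha2\|X^{t+1}-X^t\|^2$.

**(b)** Under the greedy or mixed strategy, for any $1\le s\le k-d$,
$$T\le\frac ns\cdot\frac{8\beta F_0}{\epsilon^2},\qquad T'\le\frac ns\cdot\frac{200\beta F_0}{\epsilon^2}.$$

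**(c)** Under the random strategy, $\mathbb E\,T\le8k\gamma\beta F_0/\epsilon^2$ and $\mathbb E\,T'\le200k\gamma\beta F_0/\epsilon^2$.

**(d)** If $s\le k-2d$, the bounds in (b) also hold for the $k$-row update $X^{t+1}=X^t+E$ of Lemma 4.1(a). This update does not use (Asm-iii).

**(e)** Under the random or mixed strategy, almost surely every limit point is a $\mathrm{BS}_k$-point, and hence critical.

**Remark 4.3.** (i) With $C$ in the role of its subgradient bound, the estimate asserted in Yuan (2023, Theorem 4.6) has order
$$\frac{n(n-1)}{k(k-1)}\cdot\frac{C^2+L^2+\alpha^2}{\alpha}\cdot\frac{F_0}{\epsilon^2}.$$
With $s=k-d$, ours has order $\frac n{k-d}(C+L+\alpha)F_0/\epsilon^2$. For $k\ge2d$, it is smaller by a factor of order at least $n/k$.

(ii) These are iteration counts. The greedy strategy reads the full gradient and solves a convex problem and the linear program (6). If $s>k-2d$, it also compares up to $\binom{k+d}d$ blocks. We do not claim a lower arithmetic cost than that of full-update methods.

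**Theorem 4.4 (Lower Bounds).** (Proof in Appendix D.3)

**(a)** Let $n\ge4$ and $0<\epsilon\le\alpha$. There is an instance with $h=0$ and a starting point with the following property. Every feasible sequence of $k$-row updates satisfying $F(X^t)-F(X^{t+1})\ge\frac\alpha2\|X^{t+1}-X^t\|^2$ needs at least $\frac nk\cdot\frac{\beta F_0}{5600\,\epsilon^2}$ steps to reach an $\epsilon$-critical point.

**(b)** Let $r\ge2$. For all $n\ge k>d$, there is an instance with convex $h$ and $L=0$ on which the random strategy needs at least $\gamma$ expected iterations to reach an $\epsilon$-KKT point. Here $\epsilon>0$, $C$ and an upper bound on $F_0$ depend only on $r$.

Thus Theorem 4.2(b) is tight up to an absolute constant when $k\ge2d$ and $s=k-d$. For fixed $k$ and $r\ge2$, the factor $\Theta(n^{d+1})$ in Theorem 4.2(c) is also tight.

### 4.2 Convergence Rate under KL Inequality

**Assumption 4.5.** The function $h$ is convex. There is $\sigma\in[\frac12,1)$ such that every $Y^0\in\mathcal M$ has a neighborhood in $\mathcal M$ on which, for some $c>0$,
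$$(F(Y)-F(Y^0))_+^\sigma\le c\,\mathrm{dist}(0,\Pi_Y\partial F(Y)).$$

For semi-algebraic $F$, such an exponent exists by the nonsmooth Łojasiewicz inequality (Bolte et al., 2007) and compactness of $\mathcal M$.

**Theorem 4.6.** (Proof in Appendix D.4) Let Assumption 4.5 hold, and use any of the three strategies, with certificates from Lemma 2.2(b). Almost surely, $(X^t)$ has finite length and converges to a critical point $X^\infty$. Moreover:

**(a)** If $\sigma=\frac12$, then $\|X^t-X^\infty\|=O(\tau^t)$ for some $\tau\in(0,1)$.

**(b)** If $\sigma>\frac12$, then $\|X^t-X^\infty\|=O(t^{-(1-\sigma)/(2\sigma-1)})$.

The constants may depend on the sample path. The exponents are those of Attouch & Bolte (2009) for the proximal algorithm.

## 5 Conclusions

For Lipschitz separable regularizers, row-wise descent under orthogonality constraints needs exactly $\min\{n,r(r+1)/2+1\}$ rows to guarantee criticality. With more than $r(r+1)/2$ rows, an $O(\epsilon^{-2})$ bound holds without any conditioning assumption. The choice of working set then matters greatly. For fixed block size, greedy selection costs a factor $n$, while uniform sampling costs $n^{r(r+1)/2+1}$. The exact threshold for the $\ell_1$ norm, and the case of non-Lipschitz regularizers, remain open.

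# Appendix

## A Relevant Lemmas

The first lemma is related to the one-dimensional description of subgradients by Borwein & Fitzpatrick (1995). We give a direct proof.

**Lemma A.1.** Let $\varphi(E)=\max_{G\in\mathcal G_\delta}\langle G,E\rangle$. Then $\ell_X(E)\le\varphi(E)$ for $\|E\|_\infty\le\delta$. Moreover, each $G\in\mathcal G_\delta$ lies in $\nabla f(X)+\partial h(Y)$ for some $Y$ with $\|Y-X\|_\infty\le\delta$.

*Proof.* By separability it suffices to treat one entry $x$, and we drop the indices. By definition, $h(x+t)-h(x)$ is at most $pt$ for $0\le t\le\delta$, and at most $qt\le\min\{p,q\}t$ for $-\delta\le t\le0$. This proves the first claim.

For the second, let $Z=\bigcup_{|y-x|\le\delta}\partial h(y)$, which is compact. Put $\psi_\xi(y)=h(y)-\xi y$. If $\psi_\xi$ has a local minimizer in $(x-\delta,x+\delta)$, then $\xi\in Z$.

If $q<\xi<p$, then $\psi_\xi$ exceeds $\psi_\xi(x)$ somewhere on each side of $x$ within distance $\delta$. So it has such a minimizer. Hence $[q,p]\subseteq Z$ when $q<p$.

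It remains to show $p\in Z$ in general. Suppose $[p-\eta,p+\eta]$ misses $Z$ for some $\eta>0$. For $\xi$ in this interval, $\psi_\xi$ has no interior local minimizer on $[x,x+\delta]$. It therefore increases up to its maximizer and decreases afterwards.

For $\xi=p$, the point $x$ is a maximizer, so $\psi_p$ decreases. For $\xi=p-\eta$, it is not, so $\psi_{p-\eta}$ increases on some $[x,x+\delta']$ with $0<\delta'\le\delta$. At any point of differentiability $y\in(x,x+\delta')$, we obtain $h'(y)\in[p-\eta,p]$. Since $h'(y)\in Z$, this is a contradiction. ∎

**Lemma A.2.** Let $U(S)=\{u:Mu\le b(S)\}$ be nonempty and bounded for each parameter $S$, where $M$ is fixed and $b$ is continuous. For a fixed linear cost, there is a continuous choice $u(S)$ of an optimal vertex of $U(S)$.

*Proof.* By Hoffman (1952), there is $\kappa$ depending only on $M$ such that $\mathrm{dist}(u,U(S))\le\kappa\|(Mu-b(S))_+\|$ for all $u$. So $U(S)$ is continuous in the Hausdorff metric, and the optimal value is continuous.

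Append the equation "cost equals optimal value". The new system again has a fixed matrix and a continuous right-hand side. Repeat this with the costs $u_1,u_2,\dots$ in turn. Each step passes to a face. The last face is a single point whose coordinates are continuous in $S$. ∎

## B Proof for Section 2

*Proof of Lemma 2.2.* In both parts, take $c_i=\|(\nabla f(X))_i\|+(\sum_j\lambda_{ij}^2)^{1/2}$. Then $\sum_ic_i^2\le C^2$ by the triangle inequality.

**Part (a).** The first assertion follows from Lemma A.1. For the second, let $\delta=\epsilon/\beta\le\frac1{12}$ and $R=R_\delta(X)$. Take $\varphi$ from Lemma A.1 and $D=-\delta R/\|R\|$. Since $R$ has least norm in a convex set, $\langle\Pi_XG,R\rangle\ge\|R\|^2$ for all $G\in\mathcal G_\delta$. Hence
$$\varphi(D)\le-\delta\|R\|\le-\epsilon^2/\beta=-\beta\delta^2.$$

**Part (b).** By optimality in (5), there is $G\in\nabla f(X)+\partial h(\hat X)$ such that $\hat X$ maximizes $\langle4\beta X-G,\cdot\rangle$ over the spectral unit ball. Since $\|G\|\le C<4\beta$, the matrix $4\beta X-G$ has full column rank. The unique maximizer is therefore its polar factor.

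It follows that $\hat X\in\mathcal M$ and $\Pi_{\hat X}(G+4\beta(\hat X-X))=0$. Hence $\hat X$ is $(4\beta+L)\delta$-critical, and $L\le\beta$.

On $\mathcal M$, the objective in (5) equals $\ell_X(Y-X)+2\beta\|Y-X\|^2$ up to a constant. Comparing $\hat X$ with $X$ gives $\Gamma\ge2\beta\delta^2$. Since $\Gamma\le C\delta$, we also get $\delta\le\frac1{24}$.

Take $\varphi=\ell_X$ and $D=\Pi_X(\hat X-X)$. By (3), $\|D-(\hat X-X)\|\le\delta^2/2$. Therefore $\varphi(D)\le-\Gamma+C\delta^2/2\le-\Gamma/2$. ∎

## C Proofs for Section 3

By (3), if $X$ and $X+E$ lie in $\mathcal M$ and $\Lambda\in\mathbb S$, then
$$\langle X\Lambda,E\rangle=-\tfrac12\langle E\Lambda,E\rangle.\tag{7}$$
Also, $X$ is critical if and only if $X\Lambda\in\partial F(X)$ for some $\Lambda\in\mathbb S$.

### C.1 Verification of Example (2)

Here $\nabla f(\bar X)=-6\bar X$, and every element of $\partial\|\bar X\|_1$ has first column $(1,1,1)^\top$. Criticality would put this column in the range of $\bar X$. But $(4,-1,-1)^\top$ is orthogonal to that range and not to $(1,1,1)^\top$.

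For $B=\{1,2\}$, $\{1,3\}$ and $\{2,3\}$ respectively, take
$$\Lambda=\begin{pmatrix}3&-\sqrt2\\-\sqrt2&\sqrt2+\frac43\end{pmatrix},\qquad\begin{pmatrix}3&\sqrt2\\\sqrt2&\sqrt2+\frac43\end{pmatrix},\qquad\begin{pmatrix}\frac32&0\\0&\sqrt2\end{pmatrix}.$$
In each case $\bar X_B\Lambda\in\partial\|\bar X_B\|_1$ and $\Lambda\prec6I$. By (7), every feasible displacement $E\ne0$ supported on $B$ satisfies
$$\ell_{\bar X}(E)\ge\tfrac12\langle E(6I-\Lambda),E\rangle>0.$$
So OBCD stays at $\bar X$ for every positive semidefinite $Q$. This includes Yuan's surrogate built from the Lipschitz constant of $\nabla f$, with any proximal parameter. ∎

### C.2 Proof of Theorem 3.2(a)

Let $X$ be a $\mathrm{BS}_k$-point. It suffices to show $R_\delta(X)=0$ for all $\delta>0$. Criticality then follows from Lemma A.1 as $\delta\to0$, because $\partial h$ is bounded and has a closed graph.

Suppose $R_\delta(X)\ne0$. With $\varphi$ from Lemma A.1, the tangent vector $D=-R_\delta(X)$ has $\varphi(D)<0$. In $\mathbb S\times\mathbb R$ we have
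$$(0,\varphi(D))=\sum\nolimits_i\big(\mathcal A_i(D_i),\varphi_i(D_i)\big).$$
By Carathéodory's theorem for cones, the left side is a combination of linearly independent summands, indexed by a set $B_0$, with weights $w_i>0$. Set $w_i=0$ elsewhere and $E=\mathrm{Diag}(w)D$. Then $\mathcal A(E)=0$. By positive homogeneity, $\varphi(E)=\varphi(D)<0$.

Let $U=\mathrm{span}\{X_i:i\in B_0\}$ have codimension $c$ in $\mathbb R^r$. For $i\in B_0$, the bilinear form $\mathcal A_i(D_i)$ vanishes on $U^\perp\times U^\perp$. Linear independence therefore gives
$$|B_0|\le d+1-c(c+1)/2\le d+1-c.$$
Adding $c$ suitable rows gives a submatrix of rank $r$ with at most $m$ rows. Hence there is $B\supseteq B_0$ of size $k$ such that $Z=X_B$ has full column rank.

Put $Z^\dagger=(Z^\top Z)^{-1}Z^\top$ and
$$\Omega=E_BZ^\dagger-(E_BZ^\dagger)^\top-(Z^\dagger)^\top(Z^\top E_B)Z^\dagger.$$
Since $Z^\top E_B$ is skew-symmetric, so is $\Omega$, and $\Omega Z=E_B$. As $t\downarrow0$,
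$$\mathcal K(e^{t\Omega};X,B)-\mathcal K(I_k;X,B)\le t\varphi(E)+O(t^2)<0.$$
This contradicts block stationarity. ∎

### C.3 Proof of Theorem 3.2(b)

**Step 1: a square matrix.** Let $J=\{(a,b):1\le a\le b\le r\}\cup\{(r,1)\}$, so $|J|=d+1$. We construct a point of $\mathrm{St}(r,r)$ with the following property.

> (∗) The tangent vectors supported on $J$ form a line, spanned by a matrix that is nonzero at every position in $J$.

Let $\Theta_{ab}=\mathrm{sign}(b-a)$, with zero diagonal, and consider the orthogonal matrix $e^{t\Theta}$. Tangency of $D$ means $\mathrm{sym}(e^{-t\Theta}D)=0$. For small $t$, the map $U\mapsto\mathrm{sym}(e^{-t\Theta}U)$ is a bijection from the upper triangular matrices onto $\mathbb S$. Hence there is exactly one tangent vector $D(t)$ supported on $J$ with $D(t)_{r1}=1$, and it is analytic in $t$.

Write $D(t)=D^{(0)}+tD^{(1)}+t^2D^{(2)}+\cdots$. Then $D^{(0)}=e_re_1^\top-e_1e_r^\top$. The later coefficients are upper triangular and satisfy
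$$\mathrm{sym}\,D^{(1)}=\mathrm{sym}(\Theta D^{(0)}),\qquad\mathrm{sym}\,D^{(2)}=\mathrm{sym}\big(\Theta D^{(1)}-\tfrac12\Theta^2D^{(0)}\big).$$
By the first equation, $D^{(1)}$ equals $1$ at $(1,b)$ for $b<r$ and at $(a,r)$ for $a>1$, and vanishes elsewhere.

For $1<a,b<r$, it follows that $(\Theta D^{(1)})_{ab}=\Theta_{a1}=-1$, while $(\Theta^2D^{(0)})_{ab}=0$. So $D^{(2)}_{ab}<0$ for $1<a\le b<r$. Every entry in $J$ thus has a nonzero Taylor coefficient, and (∗) holds for small $t>0$.

**Step 2: splitting rows.** Replace a row $x$ by $p$ copies of $x/\sqrt p$. Distribute its positions in $J$ among the copies, at least one to each. This preserves orthonormality of the columns. It multiplies each matrix $\mathcal A_i(e_j)$, $(i,j)\in J$, by a positive scalar, so it also preserves (∗).

Since $r\le m\le|J|$, we obtain a point of $\mathrm{St}(m,r)$ satisfying (∗) whose spanning vector $\bar D$ has no zero row. Append $n-m$ zero rows to get $\bar X\in\mathcal M$. Below, $m\times r$ matrices are padded with zeros when needed.

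**Step 3: the objective.** Let $\mathcal V$ be the set of values in the first $m$ rows of $\bar X$, and let $h_{ij}(x)=\sum_{v\in\mathcal V}|x-v|$. For $i\le m$, we have $\partial h_{ij}(\bar X_{ij})=[M_{ij}-1,M_{ij}+1]$ for some $M_{ij}$. For $i>m$, choose any $M_{ij}\in\partial h_{ij}(0)$. Let $W=\mathrm{sign}(\bar D)$, with $\mathrm{sign}(0)=0$. For $\eta,\mu>0$ to be chosen, set
$$f(X)=-\langle M+(1+\eta)W+\mu\bar X,\,X\rangle.$$
Every $G\in\partial F(\bar X)$ satisfies $\langle G,\bar D\rangle\le-\eta\|\bar D\|_1$. Therefore
$$\mathrm{dist}(0,\Pi_{\bar X}\partial F(\bar X))\ge\eta.\tag{8}$$

Let $\bar X+E\in\mathcal M$, and let $E'$ consist of the first $m$ rows of $E$. Convexity and (7) give
$$F(\bar X+E)-F(\bar X)\ge N_\eta(E')+\tfrac\mu2\|E\|^2,\qquad N_\eta(E')\triangleq\|E'\|_1-(1+\eta)\langle W,E'\rangle.\tag{9}$$

For $i\le m$, let $\mathcal L_i$ be the space of $m\times r$ matrices whose $i$-th row is zero. The function $N_0$ is nonnegative and vanishes only on matrices supported on $J$. By (∗), it is positive on $(\mathcal L_i\cap\ker\mathcal A)\setminus\{0\}$. By homogeneity and compactness, we can fix $\eta>0$ so that $N_\eta\ge0$ on all these subspaces.

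For $E'\in\mathcal L_i$, the distance to $\mathcal L_i\cap\ker\mathcal A$ is at most a constant times $\|\mathcal A(E')\|$. Moreover, $\mathcal A(E')=\mathcal A(E)=-E^\top E$. Since $N_\eta$ is Lipschitz, there is $\kappa$ such that $N_\eta(E')\ge-\kappa\|E\|^2$ whenever $E'$ has a zero row. Choosing $\mu>2\kappa$ in (9) completes the proof. ∎

### C.4 Proof of Theorem 3.2(c)

**A path of index pairs.** For $u=1,2,\dots$ with $2u+2\le r$, list the pairs $\{2u-1,b\}$ for $b=r,\dots,2u+2$, followed by the pairs $\{2u,b\}$ for $b=2u+2,\dots,r$. This gives $N=\lfloor(r-2)^2/2\rfloor$ distinct pairs $p_1,\dots,p_N$. The two members of each pair differ by at least $2$. Consecutive pairs have the form $p_{l-1}=\{a,j\}$ and $p_l=\{a',j\}$ with $|a-a'|=1$.

For $2\le l\le N$, put $z_l=e_{a'}-e_a$ and $j_l=j$. Writing $p_1=\{a,j\}$, put $z_1=e_a$ and $j_1=j$. Writing $p_N=\{a,j\}$, put $z_{N+1}=-e_a$ and $j_{N+1}=j$. With the convention $\Lambda_{p_0}=\Lambda_{p_{N+1}}=0$, every $\Lambda\in\mathbb S$ satisfies
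$$(z_l)_{j_l}=0,\qquad(\Lambda z_l)_{j_l}=\Lambda_{p_l}-\Lambda_{p_{l-1}}\qquad(1\le l\le N+1).\tag{10}$$

**The instance.** Let the first $N+1$ rows of $\bar X$ be $cz_l$. For each row $c(e_{a'}-e_a)$, add the row $c(e_{a'}+e_a)$. The Gram matrix is now diagonal. For small $c>0$, adding one multiple of each $e_a$ makes it $I_r$. This uses $2N+r\le r^2$ rows, and the remaining rows are zero.

Let $W$ be the indicator matrix of the positions $(l,j_l)$. Put $\eta=c/(2N)$ and
$$\Phi(X)=\langle(1+\eta)W-\mathrm{sign}(\bar X),X\rangle+\|X\|_1,\qquad F(X)=\Phi(X)-r\langle\bar X,X\rangle.$$
The set $\partial\Phi(\bar X)$ is a box. Its factors are $\{0\}$ on the support of $\bar X$, the interval $[\eta,2+\eta]$ at the positions $(l,j_l)$, and $[-1,1]$ elsewhere. By (10), the entries $(\bar X\Lambda)_{l,j_l}$ sum to zero for every $\Lambda\in\mathbb S$. Hence $\bar X$ is not critical.

**Block stationarity.** A block of at most $N$ rows omits some $l_0\le N+1$. Define $\Lambda\in\mathbb S$ by
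$$\Lambda_{p_l}=l\eta/c\quad(l<l_0),\qquad\Lambda_{p_l}=-(N+1-l)\eta/c\quad(l\ge l_0),$$
with all other entries zero. Then $(\bar X\Lambda)_{l,j_l}=\eta$ for $l\ne l_0$.

Each row of $\bar X$ is supported on at most two adjacent columns. The entries of $\Lambda$ have magnitude at most $\frac12$, and its tridiagonal part is zero. Hence $\|\bar X\Lambda\|_\infty\le1$, and $\bar X\Lambda$ vanishes on the support of $\bar X$. So $\bar X\Lambda$ agrees with an element of $\partial\Phi(\bar X)$ outside row $l_0$.

For every feasible displacement with $E_{l_0}=0$, convexity and (7) now give
$$F(\bar X+E)-F(\bar X)\ge\tfrac12\langle E(rI-\Lambda),E\rangle\ge0.\qquad∎$$

## D Proofs for Section 4

### D.1 Proof of Lemma 4.1

Write $D_i(S)=D_i-SX_i$ and $\mathbb B=\{S\in\mathbb S:\|S\|\le2\delta^2\}$.

**Step 1: weighted estimates.** Suppose $w\ge0$ and $\theta>0$ satisfy the two matrix equations in (6), together with
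$$\sum_iw_i\|D_i\|^2\le3\theta\delta^2,\qquad\sum_iw_ic_i^2\le3\theta C^2,\qquad\sum_iw_i\varphi_i(D_i)\le-\theta\Delta.$$
This holds for the solution of (6), by comparison with the constant vector. It also holds for $w_i=\theta=1$. For $S\in\mathbb S$ with $\|S\|\le3\delta^2$, we then have
$$\begin{aligned}\sum\nolimits_iw_i\mathcal A_i(D_i(S))&=-2\theta S,\\ \sum\nolimits_iw_i\|D_i(S)\|^2&=\sum\nolimits_iw_i\|D_i\|^2+\theta\|S\|^2\le\sum\nolimits_iw_i\|D_i\|^2+\theta\delta^2\le4\theta\delta^2,\\ \sum\nolimits_iw_i\varphi_i(D_i(S))&\le-\theta\Delta+\sum\nolimits_iw_ic_i\|SX_i\|\le-\theta(\Delta-6C\delta^2).\end{aligned}\tag{11}$$
In the second line, the cross term is $-\langle S,\sum_iw_i\mathcal A_i(D_i)\rangle=0$, and $9\delta^4\le\delta^2$. In the third line, Cauchy–Schwarz bounds $\sum_iw_ic_i\|SX_i\|$ by $\sqrt3\,\theta C\|S\|$.

**Step 2: a criterion for feasible descent.** Let $S_j\in\mathbb S$ be finitely many matrices, and let $u_{ij}\ge0$ with $\sum_ju_{ij}\le1$ for each $i$. Suppose that, for some $\theta\in(0,\frac14]$ and $S\in\mathbb B$,
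$$\sum_{i,j}u_{ij}\mathcal A_i(D_i(S_j))=-2\theta S,\tag{12}$$
$$\sum_{i,j}u_{ij}\|D_i(S_j)\|^2\le4\theta\delta^2,\qquad\mathrm{cost}(u)\triangleq\sum_{i,j}u_{ij}\varphi_i(D_i(S_j))\le-\theta(\Delta-6C\delta^2).\tag{13}$$
Define $E_i=\sum_ju_{ij}D_i(S_j)$. Convexity and $\varphi_i(0)=0$ give $\|E\|^2\le4\theta\delta^2\le\delta^2$ and $\varphi(E)\le\mathrm{cost}(u)$. Since $\Delta\ge(12C+4\rho)\delta^2$, we obtain
$$\ell_X(E)+\tfrac\rho2\|E\|^2\le-\theta\Delta/2,\qquad\Psi\triangleq E^\top E/(2\theta)\in\mathbb B.\tag{14}$$
By (3) and (12), $X+E\in\mathcal M$ whenever $\Psi=S$. In each part below, we choose $u$ as a function of $S$ and find such a fixed point.

**Part (a).** A vertex of (6) has at most $2d+1$ coordinates strictly between $0$ and $1$. Since $\sum_iw_i\le3n\theta<s$, at most $s-1$ coordinates equal $1$. Hence $|P|\le s+2d$.

Apply Step 2 with the single matrix $S_1=S$ and $u_{i1}=w_i$. Conditions (12) and (13) follow from (11), so $\Psi$ maps $\mathbb B$ into itself. Moreover, $\|E(S)-E(S')\|^2\le\theta\|S-S'\|^2$ because $w_i^2\le w_i$. Therefore
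$$\|\Psi(S)-\Psi(S')\|\le\frac{4\sqrt\theta\,\delta\cdot\sqrt\theta}{2\theta}\|S-S'\|\le\tfrac12\|S-S'\|.$$
At the fixed point, (14) gives the claim.

**Part (b).** Fix finitely many $S_j\in\mathbb S$ with $\|S_j\|\le3\delta^2$ whose convex hull contains $\mathbb B$. Keep $\theta=s/(4n)$. For $S\in\mathbb B$, let $U(S)$ be the polytope of all $u\ge0$ that vanish for $i\notin P$ and satisfy (12) and
$$\sum_ju_{ij}\le1\ \ \text{for all }i,\qquad\sum_{i,j}u_{ij}\Big(\frac1n+\frac{\|D_i(S_j)\|^2}{\delta^2}\Big)\le4\theta.\tag{15}$$
Write $S=\sum_j\nu_jS_j$ as a convex combination. By (6) and (11), the array $u_{ij}=w_i\nu_j$ lies in $U(S)$ and satisfies the cost bound in (13). Hence every minimizer of the cost over $U(S)$ satisfies (13).

Only the right-hand side of this system depends on $S$. Lemma A.2 therefore gives a continuous choice $u(S)$ of an optimal vertex. By (14), $\Psi$ is then a continuous map from $\mathbb B$ to itself. Brouwer's theorem gives a fixed point. At that point, the rows with $u_{i\cdot}\ne0$ form a block of gain at least $\theta\Delta/2=s\Delta/(8n)$.

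It remains to count these rows. Call row $i$ *fractional* if $u_{i\cdot}$ is not a vertex of the simplex $\{v\ge0:\sum_jv_j\le1\}$. Each fractional row can be perturbed in both directions along some line within its simplex.

If there were $d+2$ fractional rows, a nonzero combination of these perturbations would preserve the $d$ equations (12) and the last sum in (15). This is impossible at a vertex. So at most $d+1$ rows are fractional.

Every other nonzero row has mass $1$, and the total mass is at most $4n\theta=s$. If some row is fractional, at most $s-1$ of these other rows exist. In either case, the block has at most $s+d$ rows.

**Part (c).** Let $b_i$ be the largest gain of a $(d+1)$-set containing $i$, attained at $B_i$. We first show that
$$\sum\nolimits_ib_i\ge\Delta/8.\tag{16}$$
If not, there is a probability vector $\pi$ with $\pi_i>8b_i/\Delta$ for all $i$. With the same matrices $S_j$, consider the polytope of all $v\ge0$ satisfying
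$$\sum_{i,j}v_{ij}\mathcal A_i(D_i(S_j))=-2S,\qquad\sum_{i,j}v_{ij}\Big(\pi_i+\frac{\|D_i(S_j)\|^2}{\delta^2}\Big)\le4.$$
By (11) with $w_i=\theta=1$, it contains $v_{ij}=\nu_j$, whose cost is at most $-(\Delta-6C\delta^2)<0$. Let $v(S)$ be a continuous choice of an optimal vertex. It is nonzero and has at most $d+1$ nonzero entries. Set
$$\theta(S)=1\Big/\max\Big\{4,\ \max_i\sum\nolimits_jv_{ij}(S)\Big\},\qquad u(S)=\theta(S)v(S).$$
These are continuous in $S$ and satisfy the conditions of Step 2. Brouwer's theorem again gives a fixed point $S$. We obtain a block of at most $d+1$ rows with gain at least $\theta(S)\Delta/2$.

Let $i$ maximize $\sum_jv_{ij}(S)$. This row belongs to the block, and $\pi_i\sum_jv_{ij}(S)\le4$. Thus $\theta(S)\ge\pi_i/4$, and so $b_i\ge\pi_i\Delta/8$. This contradiction proves (16).

Finally, a $k$-set $B$ contains $B_i$ for at most $k$ indices $i$, because $i\in B_i$. Therefore
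$$g(X,B)\ge\frac1k\sum\nolimits_ib_i\,\mathbf 1\{B_i\subseteq B\}.$$
Each indicator has expectation $1/\gamma$, so (16) gives the claim. ∎

### D.2 Proof of Theorem 4.2

**Part (a).** By (Asm-i), $F(X+E)-F(X)\le\ell_X(E)+\frac L2\|E\|^2$. The claim follows from $\rho=L+\alpha$ and the definition of the gain.

**Part (b).** By Lemma 2.2, $X^t$ has a certificate of value $\epsilon^2/\beta$ for $t<T$. For $t<T'$, it has one of value at least $\epsilon^2/(25\beta)$. Since $s+d\le k$, Lemma 4.1(b) shows that the greedy block gains at least $s/(8n)$ times this value. The gains sum to at most $F_0$ by (a), which gives both bounds.

**Part (c).** By Lemma 4.1(c),
$$\mathbb E[F(X^t)-F(X^{t+1})]\ge\mathbb P(T>t)\,\frac{\epsilon^2}{8k\gamma\beta}.$$
Summing over $t$ bounds $\mathbb E\,T$. The same argument applies to $T'$.

**Part (d).** The update in Lemma 4.1(a) changes at most $s+2d\le k$ rows. It decreases $F$ by at least $s\Delta/(8n)$, so the proof of (b) applies.

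**Part (e).** Let $\bar g(X)$ be the average gain over all $k$-sets. By (a), $\mathbb E\sum_t\bar g(X^t)\le F_0$. Hence $\bar g(X^t)\to0$ almost surely. By continuity, $\bar g$ vanishes at every limit point, and Theorem 3.2(a) applies. ∎

### D.3 Proof of Theorem 4.4

**Part (a).** Let $a=n^{-1/2}(1,\dots,1)^\top$ and $f(X)=-2\epsilon\,a^\top Xe_1$. Start from the first $r$ columns of $I_n$. Then $L=0$, $C=2\epsilon$, $F_0\le2\epsilon$ and $\beta\le28\alpha$.

Write $y=Xe_1$ and $\omega^2=1-(a^\top y)^2$, with $\omega\ge0$. The tangent vector $(ay^\top-ya^\top)X$ has norm at most $\sqrt2\,\omega$. Its inner product with $\nabla f$ is $-2\epsilon\omega^2$. Hence $\|\Pi_X\nabla f\|\ge\sqrt2\,\epsilon\omega$.

An $\epsilon$-critical iterate $X^N$ therefore has $|a^\top y^N|\ge1/\sqrt2$. The sign is positive because $F$ does not increase. It follows that
$$\|y^N-y^0\|_1\ge\sqrt{n/2}-1\ge\sqrt n/5.$$
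Each step changes at most $k$ entries of $y$. By Cauchy–Schwarz and sufficient decrease,
$$\frac n{25}\le kN\sum_{t<N}\|X^{t+1}-X^t\|^2\le\frac{2kNF_0}\alpha.$$
Thus $N\ge n\alpha/(50kF_0)\ge n\beta F_0/(5600k\epsilon^2)$.

**Part (b).** Use the instance of Appendix C.3 with $m=d+1$, but set $h_{ij}=0$ and $M_{ij}=0$ for $i>m$. That proof is unchanged, and $\eta$, $\mu$ and $C\ge1$ now depend only on $r$. Start at $X^0=\bar X$. Then $F_0\le2\sqrt r\,C$.

Choose $\epsilon$ smaller than $1$, $\eta$ and every distance between distinct elements of $\mathcal V$. If $\|Y-\bar X\|_\infty\le\epsilon/\beta$, then $\partial h(Y)\subseteq\partial h(\bar X)$. By (8), $\bar X$ is not an $\epsilon$-KKT point.

The algorithm stays at $\bar X$ until it draws a block containing all of the first $d+1$ rows. Each draw does so with probability $1/\gamma$. ∎

### D.4 Proof of Theorem 4.6

Let $F_\infty=\lim_tF(X^t)$ and $\zeta_t=F(X^t)-F_\infty$. Let $\delta_t$ and $\Gamma_t$ be as in Lemma 2.2(b). Call iteration $t$ *productive* if
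$$\zeta_t-\zeta_{t+1}\ge\Gamma_t/(16n).$$
By Lemma 4.1(b), every greedy or mixed iteration is productive. By the same lemma with $s=1$, a random iteration is productive with conditional probability at least $1/\gamma$. The strong law for bounded martingale differences shows that the productive iterations almost surely have lower density at least $1/\gamma$. Fix such a sample path.

Along productive iterations, $\Gamma_t\to0$ and hence $\delta_t\to0$. So $\hat X^t$ approaches the compact set of limit points of $(X^t)$, on which $F=F_\infty$. Cover this set by finitely many neighborhoods from Assumption 4.5. For all large productive $t$, Lemma 2.2(b) gives
$$(F(\hat X^t)-F_\infty)_+\le(5c\beta\delta_t)^{1/\sigma}.$$
Also, $F(X^t)-F(\hat X^t)\le\Gamma_t+\frac L2\delta_t^2\le2\Gamma_t$. Since $\delta_t^2\le\Gamma_t/(2\beta)$ and $2\sigma\ge1$, we get $\zeta_t=O(\Gamma_t^{1/(2\sigma)})$. Hence there is $c'>0$ such that
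$$\zeta_{t+1}\le\zeta_t-c'\zeta_t^{2\sigma}$$
for all large productive $t$. At all other iterations, $\zeta_{t+1}\le\zeta_t$.

If some $\zeta_t$ is zero, the iterates are constant from then on. Otherwise, for $\sigma=\frac12$, positive density gives geometric decay of $\zeta_t$. For $\sigma>\frac12$, each large productive iteration increases $\zeta_t^{1-2\sigma}$ by at least $(2\sigma-1)c'$. Thus $\zeta_t=O(t^{-1/(2\sigma-1)})$.

By Theorem 4.2(a) and Cauchy–Schwarz,
$$\sum_{j=t}^{2t-1}\|X^{j+1}-X^j\|\le\sqrt{2t\zeta_t/\alpha}.$$
Summing this bound over $t,2t,4t,\dots$ proves finite length and both rates.

Finally, along productive iterations, $\hat X^t\to X^\infty$ and $\hat X^t$ is $5\beta\delta_t$-critical. Since $\partial F$ is bounded on $\mathcal M$ and has a closed graph, $X^\infty$ is critical. ∎
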